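# A Short Proof of Asymptotic Normality for Quantile Estimation in Dynamic Smooth Coefficient Models

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Cai and Xu (2008) that the local polynomial quantile estimator of smooth coefficients is asymptotically normal at an interior point for stationary α-mixing time series. We work under their smoothness, moment, density, and mixing conditions, with the usual convention that the kernel is a bounded probability density. The score is expanded only at fixed parameter values, and one subgradient inequality then locates the estimator. A single covariance bound controls the remainder and gives the central limit theorem. No uniform approximation or blocking is needed. The proof covers every polynomial order, and the bandwidth need only satisfy $h\to0$ and $nh\to\infty$. The bias and variance constants are the published ones for local linear fitting. For higher orders they must be computed from the equivalent kernel, as a local cubic example shows.

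KEY WORDS: Bahadur representation; Equivalent kernel; Local polynomial fitting; Quantile regression; Strong mixing; Varying coefficients.

## 1. INTRODUCTION

Regression quantiles (Koenker and Bassett 1978) describe how covariates act on different parts of the distribution of a response. For time series, a convenient way to allow nonlinear effects is to let the regression coefficients depend on an observed variable. Let $\{(U_t,\mathbf X_t,Y_t)\}_{t=-\infty}^\infty$ be stationary, with $U_t$ scalar and $\mathbf X_t=(1,X_{t1},\dots,X_{td})'$, and fix $0<\tau<1$. In the smooth coefficient model, the $\tau$th conditional quantile of $Y_t$ given $(U_t,\mathbf X_t)$ is

$$q_\tau(U_t,\mathbf X_t)=\mathbf X_t'\mathbf a(U_t).\tag{1}$$

Honda (2004) and Kim (2007) studied (1) for independent data. Honda (2000) and Kong, Linton, and Xia (2010) treated ordinary nonparametric quantile regression for mixing data. Cai and Xu (2008, thm. 1) obtained the limiting distribution of the local polynomial estimator of $\mathbf a(\cdot)$ under α-mixing.

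The proof of Cai and Xu, sketched for local linear fitting, has four parts. The score is linearized uniformly on compact sets. A lemma of Ruppert and Carroll (1980) shows that the estimator nearly solves the score equation. A lemma of Koenker and Zhao (1996) converts these facts into a Bahadur representation. Finally, normality of the leading term comes from large and small blocks, as in Cai, Fan, and Yao (2000).

The shortest alternative that we know in the literature is the convexity method of Pollard (1991) and Hjort and Pollard (1993), used for local fitting by Fan, Hu, and Truong (1994). One expands the loss pointwise, usually by the identity of Knight (1998), makes the expansion uniform by the convexity lemma, and compares minimizers. This remains a standard route in quantile regression (e.g., Khan and Tamer 2026). It still requires a central limit theorem for dependent kernel sums. For density estimators, Bardet, Doukhan, Lang, and Ragache (2008) and El Machkouri (2011) proved such theorems by Lindeberg's method instead of blocking, the latter under strong mixing and minimal bandwidth conditions.

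In this article we shorten both halves of the argument. First, a minimizer $\widehat{\boldsymbol\theta}$ of a convex function with subgradient $\mathbf V$ satisfies $(\widehat{\boldsymbol\theta}-\boldsymbol\theta)'\mathbf V(\boldsymbol\theta)\le0$ for every $\boldsymbol\theta$. Applied at one well-chosen lattice point, this inequality turns a pointwise expansion of the score directly into the Bahadur representation. This replaces the first three parts of the original proof, and it needs neither the convexity lemma nor an expansion of the loss. Second, we state the usual covariance bound for all variables dominated by a local envelope. The bound that handles the variance then also shows that the characteristic function of a kernel sum asymptotically factors, as it would for independent data. Beyond textbook probability, the only result we quote is Davydov's covariance inequality.

The devices that we combine have known sources. The variational inequality is that of Minty (1962), and rounding to a lattice is Le Cam's discretization (see van der Vaart 1998, sec. 5.7). The resulting Lemma A.1 is a counterpart for scores of the Basic Corollary of Hjort and Pollard (1993); see Niemiro (1992) for an earlier use of subgradients. The split of a covariance sum into short and long lags is standard (e.g., Cai et al. 2000). In Lemma A.3, the recursion for characteristic functions is essentially lemma 3 of Bardet et al. (2008), and the telescoping of the past appears in Rio (1995), Dedecker (1998), and El Machkouri (2011).

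Section 2 defines the estimator. Section 3 states the theorem and compares it with the published statement, whose constants need a correction beyond the local linear case. Section 4 concludes, and the Appendix contains the complete proof.

## 2. MODELING PROCEDURES

### 2.1 Local Polynomial Quantile Estimate

Fix a point $u_0$, an integer $q\ge0$, a kernel $K(\cdot)$, and a bandwidth $h=h_n$. Put

$$U_{th}=(U_t-u_0)/h,\qquad \mathbf p(v)=(1,v,\dots,v^q)',\qquad \mathbf X_t^*=\mathbf p(U_{th})\otimes\mathbf X_t .$$

Let $\psi_\tau(y)=\tau-I(y<0)$ and $\rho_\tau(y)=y\psi_\tau(y)$. Let $\widehat{\boldsymbol\gamma}$ be any measurable minimizer of

$$L(\boldsymbol\gamma)=\sum_{t=1}^n\rho_\tau(Y_t-\mathbf X_t^{*\prime}\boldsymbol\gamma)K(U_{th}).\tag{2}$$

For $K\ge0$ the minimum is attained, because the problem is a linear program that is bounded below. The vector $\widehat{\boldsymbol\gamma}$ estimates the scaled Taylor coefficients

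$$\boldsymbol\gamma_0=\big(\mathbf a(u_0)',\,h\mathbf a^{(1)}(u_0)',\,\dots,\,h^q\mathbf a^{(q)}(u_0)'/q!\big)'.$$

Its first $d+1$ coordinates form the local polynomial quantile estimate $\widehat{\mathbf a}(u_0)$.

### 2.2 Equivalent Kernel

Write $\mu_j=\int v^jK(v)\,dv$ and $\nu_0=\int K^2(v)\,dv$, and define

$$\mathbf S=\int\mathbf p\mathbf p'K\,dv,\qquad \mathbf S^*=\int\mathbf p\mathbf p'K^2\,dv,\qquad \mathbf m=\int v^{q+1}\mathbf pK\,dv .$$

When $K$ is a compactly supported density, $\mathbf S$ is positive definite, since a nonzero polynomial has finitely many zeros. The equivalent kernel (Fan and Gijbels 1996) is $K^*(v)=(1,0,\dots,0)\mathbf S^{-1}\mathbf p(v)K(v)$. Its constants are

$$\mu_{q+1}^*=\int v^{q+1}K^*\,dv=(\mathbf S^{-1}\mathbf m)_1,\qquad \nu_0^*=\int (K^*)^2\,dv=(\mathbf S^{-1}\mathbf S^*\mathbf S^{-1})_{11}.\tag{3}$$

If $q=1$ and $K$ is symmetric, then $K^*=K$, so that $\mu_2^*=\mu_2$ and $\nu_0^*=\nu_0$.

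## 3. ASYMPTOTIC RESULTS

Let $\mathcal F_i^j$ be the σ-field generated by the observations at times $i\le t\le j$. The mixing coefficient $\alpha(s)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\mathcal F_{-\infty}^0$ and $B\in\mathcal F_s^\infty$. Let $f_u$ be the density of $U_t$, and let $f_{y|u,x}$ be the conditional density of $Y_t$ given $(U_t,\mathbf X_t)=(u,\mathbf x)$. Set $f_t=f_{y|U_t,\mathbf X_t}(\mathbf X_t'\mathbf a(U_t))$ and

$$\boldsymbol\Omega(u)=E[\mathbf X_t\mathbf X_t'\mid U_t=u],\qquad \boldsymbol\Omega^*(u)=E[f_t\mathbf X_t\mathbf X_t'\mid U_t=u].$$

The following are the first ten conditions of Cai and Xu (2008), with their numbering. In (C3) and (C4) we spell out the customary meanings of "Lipschitz" and "kernel."

*Assumptions:*

- (C1) Near $u_0$, $\mathbf a(\cdot)$ has $q+1$ continuous derivatives.
- (C2) The density $f_u$ is continuous and is positive at $u_0$.
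- (C3) The function $y\mapsto f_{y|u,x}(y)$ is bounded and Lipschitz, with constants free of $(u,\mathbf x)$.
- (C4) $K$ is a bounded symmetric probability density that vanishes outside $[-1,1]$.
- (C5) The process is strictly stationary, and $\sum_{s\ge1}s^l\alpha^{1-2/\delta}(s)<\infty$ for some $\delta>2$ and $l>1-2/\delta$.
- (C6) For some $\delta^*>\delta$, $E\|\mathbf X_t\|^{2\delta^*}<\infty$.
- (C7) Near $u_0$, $\boldsymbol\Omega(\cdot)$ is continuous and positive definite.
- (C8) The same holds for $\boldsymbol\Omega^*(\cdot)$.
- (C9) As $n\to\infty$, $h\to0$ and $nh\to\infty$.
- (C10) For every $s\ge1$, the pair $(U_0,U_s)$ has a conditional density given $(\mathbf X_0,\mathbf X_s)$, bounded by a constant $M$ free of $s$.

**Theorem 1.** Under model (1) and Assumptions (C1)–(C10),

$$\sqrt{nh}\left[\widehat{\mathbf a}(u_0)-\mathbf a(u_0)-\frac{h^{q+1}}{(q+1)!}\mathbf a^{(q+1)}(u_0)\mu_{q+1}^*+o_p(h^{q+1})\right]\to \mathrm N\{\mathbf 0,\tau(1-\tau)\nu_0^*\boldsymbol\Sigma(u_0)\}$$

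in distribution, where $\boldsymbol\Sigma(u_0)=[\boldsymbol\Omega^*(u_0)]^{-1}\boldsymbol\Omega(u_0)[\boldsymbol\Omega^*(u_0)]^{-1}/f_u(u_0)$.

Cai and Xu take $q$ odd and also assume that $n^{1/2-\delta/4}h^{\delta/\delta^*-1/2-\delta/4}=O(1)$, which is their condition (C11). Neither restriction is needed here, although for even $q$ we have $\mu_{q+1}^*=0$ and the theorem does not identify the leading bias. The bias is allowed to dominate the standard deviation. If $nh^{2q+3}=O(1)$, the term $o_p(h^{q+1})$ can be deleted.

For $q=1$, the conclusion is exactly the published one. For odd $q\ge3$, the published statement has $\mu_{q+1}$ and $\nu_0$ in place of $\mu_{q+1}^*$ and $\nu_0^*$. The next example shows that those constants must be read as belonging to $K^*$.

*Example 1.* Let $d=0$, $\tau=1/2$, and $Y_t=\cos U_t+e_t$, where all the $U_t$ and $e_t$ are independent standard normal variables. Take $u_0=0$, $q=3$, $h=n^{-1/9}$, and $K=1/2$ on $[-1,1]$. Conditions (C1)–(C11) hold with $\delta=4$ and $\delta^*=8$. Here $K^*(v)=(9-15v^2)/8$ on $[-1,1]$, so that

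$$(\mu_4^*,\nu_0^*)=(-3/35,\;9/8),\qquad\text{whereas}\qquad(\mu_4,\nu_0)=(1/5,\;1/2).$$

Because $nh^9=1$, Theorem 1 gives $\sqrt{nh}\,[\widehat a(0)-1]\to\mathrm N\{\mu_4^*/24,\ \nu_0^*\Sigma(0)/4\}$. The constants of $K$ itself would give the wrong mean and the wrong variance.

## 4. CONCLUSION

We have derived the interior limit theorem of Cai and Xu (2008) from the mean and variance of the score at a fixed parameter value, a subgradient inequality, and one covariance bound. Serial dependence is handled entirely by Lemmas A.2 and A.3, and none of the three lemmas involves the check function. They may therefore be useful for other local estimators defined by a convex loss. Boundary points and uniformity in $u_0$ are not treated here.

## APPENDIX: PROOF OF THE THEOREM

Throughout, $C$ denotes a constant that is free of $n$ and of the time indices and may change from line to line. Put

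$$J_t=I(|U_{th}|\le1),\qquad W_t=\|\mathbf X_t\|J_t,\qquad \kappa=1-2/\delta .$$

We write $\operatorname{cov}(A,B)=E[AB]-E[A]E[B]$, also for complex variables. Davydov's inequality (Hall and Heyde 1980, cor. A.2) states that if the real variables $A$ and $B$ are measurable with respect to $\mathcal F_{-\infty}^0$ and $\mathcal F_s^\infty$, respectively, and have finite $\delta$th moments, then

$$|\operatorname{cov}(A,B)|\le8\,\alpha^\kappa(s)\,(E|A|^\delta)^{1/\delta}(E|B|^\delta)^{1/\delta}.\tag{A.1}$$

Taking real and imaginary parts gives the complex case, with 32 in place of 8.

**Lemma A.1.** Let $\mathbf D$ be a symmetric positive-definite matrix and let $\mathbf T_n=O_p(1)$. Suppose that the random vectors $\widehat{\boldsymbol\theta}_n$ and $\mathbf V_n(\boldsymbol\theta)$ satisfy

(a) $(\widehat{\boldsymbol\theta}_n-\boldsymbol\theta)'\mathbf V_n(\boldsymbol\theta)\le0$ for all $\boldsymbol\theta$;

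(b) $\mathbf V_n(\boldsymbol\theta)=\mathbf D(\boldsymbol\theta-\mathbf T_n)+o_p(1)$ for each fixed $\boldsymbol\theta$.

Then $\widehat{\boldsymbol\theta}_n=\mathbf T_n+o_p(1)$.

*Proof.* After dividing $\mathbf V_n$ and $\mathbf D$ by a constant, we may assume that the eigenvalues of $\mathbf D$ lie in $[\lambda,1]$ with $\lambda>0$. Write $\widehat{\boldsymbol\theta}_n-\mathbf T_n=\omega_n\mathbf v_n$, where $\omega_n\ge0$ and $\|\mathbf v_n\|=1$. Fix $\epsilon>0$. Round $\mathbf T_n+\epsilon\mathbf v_n$ to a point $\boldsymbol\theta_n$ of a fixed cubic lattice, fine enough that the rounding error has norm at most $\lambda\epsilon/2$. Then $\mathbf w_n=\boldsymbol\theta_n-\mathbf T_n$ satisfies

$$\mathbf v_n'\mathbf D\mathbf w_n\ge\lambda\epsilon/2,\qquad\|\mathbf w_n\|\le2\epsilon .$$

Because $\boldsymbol\theta_n=O_p(1)$, it lies in a fixed finite set of lattice points with probability as close to 1 as we wish. Applying (b) at each of these points gives $\mathbf V_n(\boldsymbol\theta_n)=\mathbf D\mathbf w_n+o_p(1)$. Since $\widehat{\boldsymbol\theta}_n-\boldsymbol\theta_n=\omega_n\mathbf v_n-\mathbf w_n$, condition (a) now yields

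$$\omega_n\{\lambda\epsilon/2+o_p(1)\}\le\omega_n\mathbf v_n'\mathbf V_n(\boldsymbol\theta_n)\le\mathbf w_n'\mathbf V_n(\boldsymbol\theta_n)\le4\epsilon^2+o_p(1).$$

Thus $P(\omega_n>9\epsilon/\lambda)\to0$, and $\epsilon$ is arbitrary. ∎

**Lemma A.2.** Under the assumptions of Theorem 1:

(a) $E[W_0^k]=O(h)$ for $1\le k\le2\delta^*$, and in particular for $k=1,2,3,\delta$.

(b) Let $c_s$ be the supremum of $|\operatorname{cov}(A,B)|$ over complex $\mathcal F_{-\infty}^0$-measurable $A$ and $\mathcal F_s^\infty$-measurable $B$ with $|A|\le W_0$ and $|B|\le W_s$. Then $\sum_{s\ge1}c_s=o(h)$.

*Proof.* (a) Fix an interval $G$ of finite length $|G|$ with $P(U_0\in G)>0$, and let $g_j=\min(\|\mathbf X_0\|^k,j)$. By (C10),

$$E[g_jJ_0I(U_s\in G)]\le2hM|G|\,E\|\mathbf X_0\|^k .$$

As $s\to\infty$ with $h$ and $j$ fixed, the left side tends to $E[g_jJ_0]P(U_0\in G)$ by (A.1). Now let $j\to\infty$.

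(b) By (C10), $E[W_0W_s]\le4h^2M\,E\|\mathbf X_0\|^2$. Together with (a), this gives $c_s\le Ch^2$. By (A.1) and (a), we also have $c_s\le Ch^{1-\kappa}\alpha^\kappa(s)$. Fix $\epsilon>0$. Use the first bound for $s\le\epsilon/h$ and the second for $s>\epsilon/h$, where $h^{-\kappa}\le(s/\epsilon)^\kappa$. Then

$$\frac1h\sum_{s\ge1}c_s\le C\epsilon+C\epsilon^{-\kappa}\sum_{s>\epsilon/h}s^\kappa\alpha^\kappa(s).$$

The last sum tends to 0 by (C5), and $C$ does not depend on $\epsilon$. ∎

**Lemma A.3.** Under the assumptions of Theorem 1, let $\xi_t=g_n(U_t,\mathbf X_t,Y_t)$ be real with $|\xi_t|\le CW_t$, and let $Q_n=(nh)^{-1/2}\sum_{t=1}^n\xi_t$.

(a) $\operatorname{var}(Q_n)\le h^{-1}E[\xi_0^2]+o(1)$.

(b) If $E[\xi_0]=0$ and $h^{-1}E[\xi_0^2]\to\sigma^2$, then $Q_n\to\mathrm N(0,\sigma^2)$ in distribution.

*Proof.* (a) By stationarity, the cross terms contribute at most $Ch^{-1}\sum_sc_s=o(1)$.

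(b) Fix a real $x$. Put $\zeta_t=\exp(ix\xi_t/\sqrt{nh})$, $\phi=E[\zeta_0]$, and $P_t=\zeta_1\cdots\zeta_t$, with $P_0=1$. Then $|P_t-P_{t-1}|=|\zeta_t-1|\le CW_t/\sqrt{nh}$, and

$$E[P_t]-\phi E[P_{t-1}]=\operatorname{cov}(P_{t-1},\zeta_t)=\sum_{j=1}^{t-1}\operatorname{cov}(P_j-P_{j-1},\,\zeta_t-1).$$

By stationarity, the $j$th term has modulus at most $Cc_{t-j}/(nh)$. Multiply by $\phi^{n-t}$, which has modulus at most 1, and sum over $t$ to obtain

$$\big|E[e^{ixQ_n}]-\phi^n\big|\le Ch^{-1}\sum_{s\ge1}c_s\to0 .$$

Because $E|\xi_0|^3=O(h)$, Taylor's formula gives $n(\phi-1)=-x^2E[\xi_0^2]/(2h)+O\{(nh)^{-1/2}\}$. Hence $\phi^n\to e^{-x^2\sigma^2/2}$. ∎

### Proof of Theorem 1

We measure the estimation error on the combined scale of the noise and the bias:

$$r=(nh)^{-1/2}+h^{q+1},\qquad\widehat{\boldsymbol\theta}_n=(\widehat{\boldsymbol\gamma}-\boldsymbol\gamma_0)/r .$$

Put $e_t=Y_t-\mathbf X_t'\mathbf a(U_t)$ and $\mathbf Z_t=\mathbf X_t^*K(U_{th})$, so that $\|\mathbf Z_t\|\le CW_t$. Also put

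$$\mathbf b=\frac{\mathbf a^{(q+1)}(u_0)}{(q+1)!},\qquad\mathbf D=f_u(u_0)\,\mathbf S\otimes\boldsymbol\Omega^*(u_0),\qquad\mathbf B=(\mathbf S^{-1}\mathbf m)\otimes\mathbf b .$$

The matrix $\mathbf D$ is positive definite. Conditioning on $U_t$, substituting $u=u_0+hv$, and using the continuity in (C2), (C7), and (C8), we get

$$\begin{aligned}
h^{-1}E[f_t\mathbf Z_t\mathbf X_t^{*\prime}]&\to\mathbf D,\\
h^{-1}E[f_t\mathbf Z_tU_{th}^{q+1}\mathbf X_t'\mathbf b]&\to f_u(u_0)\,\mathbf m\otimes\{\boldsymbol\Omega^*(u_0)\mathbf b\}=\mathbf D\mathbf B,\\
h^{-1}E[\mathbf Z_t\mathbf Z_t']&\to f_u(u_0)\,\mathbf S^*\otimes\boldsymbol\Omega(u_0).
\end{aligned}\tag{A.2}$$

Given $(U_t,\mathbf X_t)$, the variable $\psi_\tau(e_t)$ has mean 0 and variance $\tau(1-\tau)$. Lemma A.3(b), applied to each linear combination of coordinates, therefore gives

$$\mathbf N_n\equiv\frac1{\sqrt{nh}}\sum_{t=1}^n\psi_\tau(e_t)\mathbf Z_t\to\mathrm N\{\mathbf 0,\ \tau(1-\tau)f_u(u_0)\,\mathbf S^*\otimes\boldsymbol\Omega(u_0)\}.\tag{A.3}$$

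We apply Lemma A.1 to

$$\mathbf V_n(\boldsymbol\theta)=-\frac1{nhr}\sum_{t=1}^n\psi_\tau\{Y_t-\mathbf X_t^{*\prime}(\boldsymbol\gamma_0+r\boldsymbol\theta)\}\mathbf Z_t,\qquad
\mathbf T_n=\frac{\mathbf D^{-1}\mathbf N_n}{r\sqrt{nh}}+\frac{h^{q+1}}r\mathbf B .$$

Since $r\sqrt{nh}\ge1$ and $h^{q+1}\le r$, (A.3) shows that $\mathbf T_n=O_p(1)$.

*Condition (a).* For all real $y$ and $z$, including $y=0$, we have $\rho_\tau(z)-\rho_\tau(y)\ge\psi_\tau(y)(z-y)$. Because $K\ge0$ and $\widehat{\boldsymbol\gamma}$ minimizes (2),

$$0\ge L(\widehat{\boldsymbol\gamma})-L(\boldsymbol\gamma_0+r\boldsymbol\theta)\ge nhr^2\,(\widehat{\boldsymbol\theta}_n-\boldsymbol\theta)'\mathbf V_n(\boldsymbol\theta).$$

*Condition (b).* Fix $\boldsymbol\theta$, on which constants may now depend. Let $\Delta_t=\mathbf X_t^{*\prime}(\boldsymbol\gamma_0+r\boldsymbol\theta)-\mathbf X_t'\mathbf a(U_t)$ and $\eta_t=I(e_t<\Delta_t)-I(e_t<0)$. Then

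$$\mathbf V_n(\boldsymbol\theta)=\mathbf R_n-\frac{\mathbf N_n}{r\sqrt{nh}},\qquad\text{where}\quad\mathbf R_n=\frac1{nhr}\sum_{t=1}^n\eta_t\mathbf Z_t .\tag{A.4}$$

Only terms with $J_t=1$ contribute. For these, (C1) and Taylor's formula give

$$\Delta_t=r\mathbf X_t^{*\prime}\boldsymbol\theta-h^{q+1}U_{th}^{q+1}\mathbf X_t'\mathbf b+o(r)W_t,\tag{A.5}$$

where the $o(r)$ is uniform in $(U_t,\mathbf X_t)$. In particular, $|\Delta_t|\le CrW_t$ when $J_t=1$. By (C3),

$$\big|E[\eta_t\mid U_t,\mathbf X_t]-f_t\Delta_t\big|\le C\Delta_t^2,\qquad E[\eta_t^2\mid U_t,\mathbf X_t]\le C|\Delta_t| .$$

The first of these bounds, with Lemma A.2(a), (A.5), and (A.2), gives

$$E[\mathbf R_n]=\frac{E[f_t\Delta_t\mathbf Z_t]}{hr}+O(r)=\mathbf D\boldsymbol\theta-\frac{h^{q+1}}r\mathbf D\mathbf B+o(1).$$

The second gives $h^{-1}E\|\eta_t\mathbf Z_t\|^2\le Crh^{-1}E[W_t^3]=O(r)\to0$. Since $\|\eta_t\mathbf Z_t\|\le CW_t$ and $r\sqrt{nh}\ge1$, Lemma A.3(a) shows that the variance of each coordinate of $\mathbf R_n$ tends to 0. Thus $\mathbf R_n=E[\mathbf R_n]+o_p(1)$, and (A.4) becomes condition (b).

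Lemma A.1 now yields the Bahadur representation

$$\widehat{\boldsymbol\gamma}-\boldsymbol\gamma_0=h^{q+1}\mathbf B+(nh)^{-1/2}\mathbf D^{-1}\mathbf N_n+o_p(r).$$

Because $o_p(r)=o_p(h^{q+1})+o_p\{(nh)^{-1/2}\}$, it follows from (A.3) that

$$\sqrt{nh}\,\big[\widehat{\boldsymbol\gamma}-\boldsymbol\gamma_0-h^{q+1}\mathbf B+o_p(h^{q+1})\big]\to\mathrm N\{\mathbf 0,\ \tau(1-\tau)(\mathbf S^{-1}\mathbf S^*\mathbf S^{-1})\otimes\boldsymbol\Sigma(u_0)\}.$$

By (3), the first $d+1$ coordinates give the theorem. ∎
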